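\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eopt}{\epsilon^{\mathrm{opt}}}

\title{Optimal Concentration Inequalities for Stochastic Optimization of Unbounded Objective Functions with Sample Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case tail of the statistical error in stochastic optimization when each of $n$ data points is paired with $m$ auxiliary samples. The only regularity hypothesis is an integrable, sample-dependent modulus of continuity in the parameter. This improves a theorem of Birrell, which requires exponential moments and a square-integrable Lipschitz constant. The result has two components: 1) A chaining functional that splits into a term for $n$ samples with the auxiliary variable integrated out and a term for $nm$ independent pairs. 2) A matching lower bound for every bounded separable parameter space, every modulus, and all $n$ and $m$. Empirical minimization is therefore minimax optimal at constant confidence, however heavy the tails are, and a trimmed version is optimal at every confidence level. We apply the bounds to denoising score matching with heavy-tailed data and score models that need not be Lipschitz in space.
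\end{abstract}

\section{Introduction}
This paper concerns the optimization error
\begin{align}
\err(\theta)\coloneqq E_{P_X\times P_Y}[g_\theta]-\inf_{\theta'\in\Theta}E_{P_X\times P_Y}[g_{\theta'}]
\end{align}
of a random parameter $\hat\theta$ that almost surely satisfies
\begin{align}\label{eq:erm}
\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m g_{\hat\theta}(X_i,Y_{i,j})\le\inf_{\theta\in\Theta}\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m g_{\theta}(X_i,Y_{i,j})+\eopt .
\end{align}
Here the data $X_i\sim P_X$ and the auxiliary variables $Y_{i,j}\sim P_Y$ are independent, and $(\Theta,d)$ is a pseudometric space of diameter $D$. Birrell \cite[Theorem 4.5]{B25} proved that
\begin{align}\label{eq:B}
\PP\big(\err(\hat\theta)\ge t+2C_{n,m}+\eopt\big)\le\exp\Big(-n\sup_{\lambda\in[0,K_X)}\{\lambda t/2-\xi_X(\lambda)-m\xi_Y(\lambda/m)\}\Big).
\end{align}
The functions $\xi_X,\xi_Y$ bound log moment generating functions (MGFs) of differences of the objective in $x$ and in $y$. Up to a deterministic shift, the objective is assumed to be $L(x,y)$-Lipschitz in $\theta$. Writing $\mathcal N(\epsilon)$ for the covering numbers of $\Theta$, the complexity term is
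\begin{align}\label{eq:Cnm}
C_{n,m}=2\Big(\big(1-\tfrac1m\big)\|E_{P_Y}L\|_2^2+\tfrac1m\|L\|_2^2\Big)^{1/2}
\inf_{\eta>0}\Big\{4\eta+1_{\eta<D}\frac{8\sqrt2}{\sqrt n}\int_{\eta/2}^{D/2}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\Big\}.
\end{align}

We drop the difference and MGF bounds, and we replace the Lipschitz bound by an arbitrary integrable modulus $\omega(x,y,d(\theta,\theta'))$. For exact minimizers, our main result states that for all $t>0$
\begin{align}\label{eq:main}
K^{-1}\,\PP\big(\Gamma_{n,m}+|S_{n,m}|>Kt\big)\le\sup\PP\big(\err(\hat\theta)\ge t\big)\le K\,\PP\big(\Gamma_{n,m}+|S_{n,m}|>t/K\big).
\end{align}
The supremum is over problems with the given modulus, as defined in Section \ref{sec:lower}, and $K$ is universal. The number $\Gamma_{n,m}$ is a chaining functional and $S_{n,m}$ is a sum of $n$ independent real random variables.

\subsection{Contributions}
\begin{itemize}
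\item Theorem \ref{thm:main} gives the upper bound in \eqref{eq:main}. Under the hypotheses of \cite{B25} it also gives \eqref{eq:B} with $K\Gamma_{n,m}$ in place of $2C_{n,m}$. One always has $\Gamma_{n,m}\le KC_{n,m}$, and $\Gamma_{n,m}$ can be of order $n^{-1/2}$ when $C_{n,m}=\infty$.
\item Theorem \ref{thm:lower} gives the converse, for each parameter space and each modulus separately. The lower bound of order $\Gamma_{n,m}$ applies to every procedure based on the sampled objectives.
\item Theorem \ref{thm:trim} shows that a trimmed minimizer attains the minimax error at every confidence level.
\item We obtain the exact worst-case value of sample reuse. Increasing $m$ improves only the prefactor in \eqref{eq:Cnm}. We show that it can change the rate of convergence, and we find how large $m$ must be (Section \ref{sec:compare}).
\item In Section \ref{sec:DSM} we remove the compact support, spatial Lipschitz and linear growth assumptions from the analysis of denoising score matching (DSM) in \cite{B25}.
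\end{itemize}

\subsection{Related Works}
The closest works are \cite{B25} and its sequel \cite{B26}. The sequel allows the $y$-differences to depend on $x$, treats DSM for data with unbounded support, and exploits low-dimensional support. Its concentration inequalities still rest on MGF bounds. Oliveira and Thompson \cite{OT} bound the error of sample average approximation, without reuse, under a square-integrable random H\"older constant. Deviation inequalities for unbounded empirical processes, which take the expected supremum as an input, appear in \cite{Ad,LvdG,Mar}.

Sample-dependent Lipschitz conditions go back to Jain and Marcus \cite{JM}. Our upper bound adapts chaining with adaptive truncation \cite{Oss,AGOZ}, using truncated second moments as in Talagrand's work. For a fixed function class, the expected supremum is characterized by results of Talagrand, Bednorz and Martynek; see \cite{BM} and \cite[Chapter 11]{Tal}. Those results do not say whether a bound in terms of the modulus is attained, and they give no lower bound for optimization. Our tail estimate follows the truncation and iteration method of Hoffmann-J{\o}rgensen; see \cite[Chapter 6]{LT} and \cite{HM}. Trimming is a standard way to reach high confidence with heavy tails \cite{LM}; see \cite{BJL} for robust risk minimization.

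The geometric input to our lower bound is the ultrametric skeleton theorem of Mendel and Naor \cite{MN}. They combined it with a fixed point argument to reprove the majorizing measure theorem, and we follow that pattern. We then use a second moment argument of the kind used for detecting a path in a tree \cite{ACHZ}. To our knowledge, the equivalence \eqref{eq:main}, its splitting under reuse, and the minimax theorem for an arbitrary sample-dependent modulus are new.

\section{A Chaining Bound and Tail Comparison for Unbounded Functions}\label{sec:tool}
We start with a single type of sample. Throughout, $(\Theta,d)$ is separable and $0<D<\infty$. The letters $K$ and $c$ denote positive universal constants that may change from line to line. The $\sigma_i$ are independent uniform signs, independent of everything else.

A \emph{modulus} on a probability space $(\mathcal Z,P)$ is a map $\omega:\mathcal Z\times[0,\infty)\to[0,\infty)$ that is measurable in $z$ and continuous, concave and nondecreasing in $s$, with $\omega(z,0)=0$ and $E_P[\omega(\cdot,D)]<\infty$. We write $\omega(s)$ for $\omega(\cdot,s)$. A family of measurable functions $f_\theta$ \emph{obeys} $\omega$ if
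\begin{align}
|f_\theta(z)-f_{\theta'}(z)|\le\omega(z,d(\theta,\theta'))\quad\text{for all }z,\theta,\theta'.
\end{align}
A sequence $T_0\subset T_1\subset\cdots\subset\Theta$ is \emph{admissible} if $|T_0|=1$ and $|T_k|\le2^{2^k}$.

\begin{definition}
For $N\in\mathbb Z^+$, $u>0$ and a nonnegative sequence $s=(s_k)_{k\ge0}$, let
\begin{align}
J_N(\omega,s)&\coloneqq\sup\Big\{\sum_{k\ge0}E_P[\omega(s_k)q_k]:\ q_k\ge0,\ \sum_kq_k\le1,\ E_P[q_k^2]\le2^k/N\Big\},\\
\Phi_N(\omega)&\coloneqq\sup_{T\subset\Theta\text{ finite}}\ \inf_{(T_k)\text{ admissible}}\ \max_{\theta\in T}J_N\big(\omega,(d(\theta,T_k))_{k\ge0}\big),\label{eq:Phi}\\
V_N(\omega,u)&\coloneqq\sup\big\{E_P[\omega(D)q]:\ 0\le q\le1,\ E_P[q^2]\le u/N\big\},
\end{align}
where $q$ and the $q_k$ are measurable functions on $\mathcal Z$.
\end{definition}
The constraint $\sum_kq_k\le1$ prevents a sample from being charged in full at several scales. In particular $\Phi_N(\omega)\le E_P[\omega(D)]<\infty$. All three quantities are monotone in $\omega$, and $J_N$ is monotone in $s$.

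\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item For $\lambda\ge1$, $J_N(\omega,\lambda s)\le\lambda J_N(\omega,s)$ and $V_N(\omega,\lambda)\le\sqrt\lambda\,V_N(\omega,1)$.
\item If $s_0\le D$ then $J_N(\omega,s)\le V_N(\omega,1)+\sqrt2\,J_N(\omega,(s_{k+1})_{k\ge0})$.
\item $V_N(\omega,1)\le2\Phi_N(\omega)$.
\item If $\omega(z,s)\le M(z)s^a$ and $p\in(1,2]$ then
\begin{align*}
J_N(\omega,s)\le\|M\|_p\sum_k(2^k/N)^{1-1/p}s_k^a,\qquad V_N(\omega,u)\le\|M\|_pD^a(u/N)^{1-1/p}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from concavity and from replacing $q$ by $q/\sqrt\lambda$. For part 2, separate the term $k=0$ and note that $(q_{k+1}/\sqrt2)_k$ is feasible. For part 3, take $T=\{\theta,\theta'\}$ with $d(\theta,\theta')$ close to $D$. One of these points is at distance at least $d(\theta,\theta')/2$ from $T_0$, and $\omega(s)\ge(s/D)\omega(D)$ for $s\le D$. Part 4 is H\"older's inequality, since $q^{p/(p-1)}\le q^2$ on $[0,1]$.
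\end{proof}

We use the following case of \cite[Theorem 2.1]{B25}. Let $\phi$ be a bounded measurable function of independent variables $Z_i$. Suppose that replacing $z_i$ by $\tilde z_i$ changes $\phi$ by at most $h_i(z_i)+h_i(\tilde z_i)$. Then, with $\tilde Z_i$ an independent copy of $Z_i$,
\begin{align}\label{eq:cosh}
\E e^{\lambda(\phi-\E\phi)}\le\prod_i\E\cosh\big(\lambda h_i(Z_i)+\lambda h_i(\tilde Z_i)\big)\le\prod_i\E\cosh(2\lambda h_i(Z_i)),
\end{align}
where the second step is convexity.

\begin{theorem}\label{thm:tool}
Let $Z_1,\dots,Z_N$ be independent, let $P$ be the average of their laws, and let $f_\theta$ obey a modulus $\omega$ on $(\mathcal Z,P)$. Define
\begin{align*}
U\coloneqq\sup_{\theta,\theta'}\Big\{\frac1N\sum_i(f_\theta-f_{\theta'})(Z_i)-E_P[f_\theta-f_{\theta'}]\Big\},\qquad S\coloneqq\frac1N\sum_i\sigma_i\omega(Z_i,D).
\end{align*}
Then $\E U\le K\Phi_N(\omega)$, and for all $t>0$
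\begin{align}
\PP\big(U>K\Phi_N(\omega)+24t\big)\le64\,\PP(|S|>t).
\end{align}
\end{theorem}
\begin{proof}
By continuity and dominated convergence, all suprema can be restricted to a countable dense set. Let $W\coloneqq\sup_{\theta,\theta'}N^{-1}\sum_i\sigma_i(f_\theta-f_{\theta'})(Z_i)$. Symmetrization gives $\E U\le2\E W$, and in Appendix \ref{app:chain} we prove that $\E W\le K\Phi_N(\omega)$.

An independent copy of $U$ is at most $2\E U$ with probability at least $1/2$. Subtracting the two empirical processes and inserting signs therefore gives
\begin{align}\label{eq:sym}
\PP(U>2\E U+2w)\le4\,\PP(W>w),\qquad w>0.
\end{align}
It remains to show that $\PP(W>\E W+12t)\le16\,\PP(|S|>t)$. We may assume $\PP(|S|>t)\le1/16$. Fix $\delta\in(0,1/16]$ with $\delta\ge\PP(|S|>t)$, and write $H_i=\omega(Z_i,D)/N$. Let $W'$ and $S'$ be obtained from $W$ and $S$ by deleting the terms with $H_i>t$. Jensen's inequality gives $\E W'\le\E W$, and L\'evy's inequality gives $\PP(\max_iH_i>t)\le2\delta$.

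Any subsum of $S'$ is the average of two variables distributed as $S$. Hence, by L\'evy's inequality, the partial sums of $S'$ started from any fixed index leave $[-t,t]$ with probability at most $\beta\coloneqq4\delta$. Each exit moves the sum by at most $2t$. Restarting at successive exits gives $\PP(|S'|>2jt)\le\beta^j$. Choose $\lambda$ with $e^{2\lambda t}=\beta^{-1/2}$. Then \eqref{eq:cosh} yields
\begin{align*}
\E e^{\lambda(W'-\E W')/2}\le\E e^{\lambda S'}\le\sum_{j\ge0}\beta^{-(j+1)/2}\beta^j\le2\beta^{-1/2}.
\end{align*}
Thus $\PP(W'>\E W'+12t)\le2\beta$, and so $\PP(W>\E W+12t)\le10\delta$. Take the infimum over $\delta$ and use \eqref{eq:sym} with $w=\E W+12t$.
\end{proof}

\section{A Uniform Law of Large Numbers with Sample Reuse}
We now return to two types of samples and work under the following assumption.

\begin{assumption}\label{as:main}
The map $(\theta,x,y)\mapsto g_\theta(x,y)$ is measurable and each $g_\theta$ is in $L^1(P_X\times P_Y)$. There are constants $c_\theta$ such that $g_\theta-c_\theta$ obeys a modulus $\omega$ on $(\mathcal X\times\mathcal Y,P_X\times P_Y)$.
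\end{assumption}
\begin{remark}
Assumption 3.7 of \cite{B25} requires $|g_\theta-c_\theta|\le h\in L^1$ and a Lipschitz constant $L(x,y)$. It gives the modulus $\omega(s)=\min\{Ls,2h\}$. We have no counterpart to the difference and MGF bounds in Assumption 3.1 of \cite{B25}.
\end{remark}

Let $Z_i=(X_i,Y_{i,1},\dots,Y_{i,m})$. For $z=(x,y_1,\dots,y_m)$ define
\begin{align*}
f_\theta(z)=\frac1m\sum_j\big(g_\theta(x,y_j)-c_\theta\big),\qquad\omega_m(z,s)=\frac1m\sum_j\omega(x,y_j,s),\qquad\bar\omega(x,s)=E_{P_Y}[\omega(x,\cdot,s)].
\end{align*}
Then $f_\theta$ obeys $\omega_m$, and $\bar\omega$ is a modulus on $(\mathcal X,P_X)$ after modification on a null set. Our bounds are stated in terms of
\begin{align}
\Gamma_{n,m}&\coloneqq\Phi_n(\bar\omega)+\Phi_{nm}(\omega),\\
\Delta_{n,m}(u)&\coloneqq V_n(\bar\omega,u)+V_{nm}(\omega,u),\\
S_{n,m}&\coloneqq\frac1n\sum_{i=1}^n\sigma_i\,\omega_m(Z_i,D).
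\end{align}
The first term of $\Gamma_{n,m}$ belongs to the problem with $Y$ integrated out. The second belongs to the problem with $nm$ independent pairs $(X,Y)$. The next lemma shows that reusing the $X_i$ costs nothing beyond these two terms.

\begin{lemma}\label{lem:split}
We have $V_n(\omega_m,u)\le\Delta_{n,m}(u)$ and $\Phi_n(\omega_m)\le4\Gamma_{n,m}$.
\end{lemma}
\begin{proof}
Let $(Q_k)$ be feasible for $J_n(\omega_m,s)$, and set
\begin{align*}
\bar q_k(x)=\E[Q_k\mid X=x],\qquad q_k(x,y)=\frac1m\sum_j\E[Q_k\mid X=x,Y_j=y].
\end{align*}
Then
\begin{align*}
\E[\omega_m(s_k)Q_k]=\E[\omega(s_k)q_k]\le\E[\bar\omega(s_k)\bar q_k]+\E[\omega(s_k)(q_k-\bar q_k)_+].
\end{align*}
The sequence $(\bar q_k)$ is feasible for $J_n(\bar\omega,s)$. The variables $\E[Q_k\mid X,Y_j]-\bar q_k(X)$, $j\le m$, are projections of $Q_k$ onto orthogonal subspaces. By the inequalities of Jensen and Bessel,
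\begin{align*}
\E(q_k-\bar q_k)^2\le\E[Q_k^2]/m\le2^k/(nm).
\end{align*}
Also $\sum_k(q_k-\bar q_k)_+\le1$. Hence
\begin{align}\label{eq:Jsplit}
J_n(\omega_m,s)\le J_n(\bar\omega,s)+J_{nm}(\omega,s).
\end{align}
The same argument with a single function $Q$ proves the claim for $V_n$.

If $(T_k')$ and $(T_k'')$ are admissible, then so is the sequence $T_0=T_0'$, $T_{k+1}=T_k'\cup T_k''$. Parts 2 and 3 of Lemma \ref{lem:basic} and \eqref{eq:Jsplit} now give $\Phi_n(\omega_m)\le\Delta_{n,m}(1)+\sqrt2\,\Gamma_{n,m}\le4\Gamma_{n,m}$.
\end{proof}

\begin{theorem}\label{thm:ULLN}
Under Assumption \ref{as:main}, let
\begin{align*}
U_{n,m}\coloneqq\sup_{\theta,\theta'}\Big\{\frac1{nm}\sum_{i,j}(g_\theta-g_{\theta'})(X_i,Y_{i,j})-E_{P_X\times P_Y}[g_\theta-g_{\theta'}]\Big\}.
\end{align*}
Then $\E U_{n,m}\le K\Gamma_{n,m}$, and $\PP(U_{n,m}>K\Gamma_{n,m}+24t)\le64\,\PP(|S_{n,m}|>t)$ for all $t>0$.
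\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:tool} to $Z_1,\dots,Z_n$ and $\omega_m$, and then use Lemma \ref{lem:split}.
\end{proof}

\section{Optimal Concentration Inequalities for Stochastic Optimization with Sample Reuse}
We first treat empirical minimizers.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:main} holds and that $\hat\theta$ satisfies \eqref{eq:erm}. Then $\E[\err(\hat\theta)]\le K\Gamma_{n,m}+\eopt$, and for all $t>0$
\begin{align}\label{eq:upper}
\PP\big(\err(\hat\theta)>K\Gamma_{n,m}+24t+\eopt\big)\le64\,\PP(|S_{n,m}|>t).
\end{align}
If Assumption 3.1 of \cite{B25} also holds, then \eqref{eq:B} is valid with $K\Gamma_{n,m}$ in place of $2C_{n,m}$.
\end{theorem}
\begin{proof}
By \eqref{eq:erm}, $E_{P_X\times P_Y}[g_{\hat\theta}-g_\theta]\le U_{n,m}+\eopt$ for every $\theta$. So $\err(\hat\theta)\le U_{n,m}+\eopt$, and the first two claims follow from Theorem \ref{thm:ULLN}. In the notation of the proof of \cite[Theorem 4.5]{B25}, $U_{n,m}=\phi_++\phi_-$. That proof uses only Assumption 3.1 to bound $\PP(U_{n,m}-\E U_{n,m}\ge t)$ by the right-hand side of \eqref{eq:B}. Inserting our bound on the mean gives the last claim.
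\end{proof}

When the modulus is heavy-tailed, so is $S_{n,m}$. Exponential concentration can then be restored by discarding the groups $Z_i$ with the largest moduli.

\begin{theorem}\label{thm:trim}
Under Assumption \ref{as:main}, let $u>0$, $H=\omega_m(\cdot,D)$ and
\begin{align*}
v=\inf\big\{w>0:\ n\,\E\min\{H(Z_1)^2/w^2,1\}\le u\big\}.
\end{align*}
Let $\tilde\theta$ be a measurable $\eopt$-minimizer of $c_\theta+n^{-1}\sum_i1_{H(Z_i)\le v}f_\theta(Z_i)$. Then
\begin{align}\label{eq:trim}
\PP\big(\err(\tilde\theta)>K\Gamma_{n,m}+5\Delta_{n,m}(u)+\eopt\big)\le e^{-u}.
\end{align}
\end{theorem}
\begin{remark}
By Lemma \ref{lem:basic}, or directly by the Cauchy--Schwarz inequality,
\begin{align*}
\Delta_{n,m}(u)\le\|\bar\omega(D)\|_2\sqrt{u/n}+\|\omega(D)\|_2\sqrt{u/(nm)}.
\end{align*}
Thus two moments suffice for a sub-Gaussian bound. The threshold $v$ depends on $u$ and on the law of $H$.
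\end{remark}
\begin{proof}
Let $q=\min\{H/v,1\}$, or $q=1_{H>0}$ if $v=0$. Then $n\E q^2\le u$, with equality if $v>0$. Therefore $\E[H1_{H>v}]$ and $uv/n$ are both at most $\E[Hq]\le\Delta_{n,m}(u)$.

Let $U'$ be the supremum in Theorem \ref{thm:tool} for the family $1_{H\le v}f_\theta$, which obeys $\omega_m$. Then $\E U'\le K\Gamma_{n,m}$ and
\begin{align*}
\err(\tilde\theta)\le U'+\E[H1_{H>v}]+\eopt.
\end{align*}
If $v=0$ then $U'=0$. Otherwise apply \eqref{eq:cosh} with $h_i=H1_{H\le v}/n$ and $\lambda=n/v$. Since $\cosh(2q)\le1+3q^2$, the MGF is at most $e^{3u}$. Hence $\PP(U'>\E U'+4uv/n)\le e^{-u}$.
\end{proof}

\subsection{Matching Lower Bounds}\label{sec:lower}
Fix $(\Theta,d)$, $P_X$, $P_Y$ and $\omega$. The sample spaces may be too small to carry a hard problem; for instance, they may be single points. We therefore attach to each $X_i$ and each $Y_{i,j}$ an independent mark, uniform on $[0,1]^{\mathbb N}$. An \emph{instance} is an objective on the marked spaces that satisfies Assumption \ref{as:main} with the modulus $\omega(x,y,\cdot)$. The marks do not affect $\Gamma_{n,m}$, $\Delta_{n,m}$ or $S_{n,m}$.

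A \emph{rule} is a measurable, possibly randomized, choice of a parameter based on the unmarked samples and the $nm$ sampled functions $\theta\mapsto g_\theta(X_i,Y_{i,j})$. It may depend on $P_X$, $P_Y$ and $\omega$.

\begin{theorem}\label{thm:lower}
For all $(\Theta,d)$, $P_X$, $P_Y$, $\omega$, $n$ and $m$, the following hold.
\begin{enumerate}
\item For every $u\ge1$ and every rule $\check\theta$, there is an instance with $c_\theta\equiv0$ such that
\begin{align}
\PP\Big(\err(\check\theta)\ge c\big(\Gamma_{n,m}+\Delta_{n,m}(u)\big)\Big)\ge e^{-u}/4.
\end{align}
\item For every $t>0$ there is an instance on which every exact empirical minimizer satisfies $\PP(\err(\hat\theta)\ge t)\ge\frac12\PP(|S_{n,m}|>2t)$.
\end{enumerate}
\end{theorem}
\begin{remark}
Part 1 matches \eqref{eq:trim}. With $u=1$ it also shows that the minimax expected error is of order $\Gamma_{n,m}$. By Theorem \ref{thm:main}, plain empirical minimization attains this.
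\end{remark}
\begin{proof}
Choose $\theta_0,\theta_1$ with $d(\theta_0,\theta_1)\ge D/2$, and let $r(\theta)=\min\{d(\theta,\theta_0)/D,1/2\}$. For any sign $\xi$, the family $\xi\,\omega(x,y,D)r(\theta)$ obeys $\omega$ by concavity. The mark of $X$ can generate signs with any conditional means depending on $x$. The mark of $Y$ can generate signs with any conditional means depending on $(x,y)$.

For part 2, let $\xi$ be a uniform sign generated by the mark of $X$, and let $g_\theta=(2t-\xi\omega(D))r(\theta)$. The expected objective is $2t\,r(\theta)$. The empirical objective is $(2t-S)r(\theta)$, where $S$ is distributed as $S_{n,m}$. If $S>2t$ then every minimizer has $r=1/2$, and hence error $t$.

For part 1, it suffices to treat $\Delta_{n,m}(u)$ and $\Gamma_{n,m}$ separately. Choose $q$ that is feasible for $V_n(\bar\omega,u)$ or for $V_{nm}(\omega,u)$ and has $w\coloneqq\E[\omega(D)q]\ge\Delta_{n,m}(u)/3$. Consider the two instances $g_\theta=\xi\omega(D)r(\theta)$ in which $\xi$ has conditional mean $\pm q/2$. We generate $\xi$ from the mark of $X$ in the first case and from the mark of $Y$ in the second. At every $\theta$ the errors in the two instances sum to $w/4$.

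The relative entropy between signs with means $b$ and $-b$ is at most $4b^2$ for $0\le b\le1/2$. So the relative entropy between the two laws of the observations is at most $u$. By the Bretagnolle--Huber inequality, $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ \cite[Chapter 2]{Tsy}, one of the instances satisfies
\begin{align}\label{eq:two}
\PP\big(\err(\check\theta)\ge\Delta_{n,m}(u)/24\big)\ge e^{-u}/4.
\end{align}
This also handles $\Gamma_{n,m}$ if $\Gamma_{n,m}\le K_1\Delta_{n,m}(1)$, where $K_1$ is a large universal constant. Otherwise, Lemma \ref{lem:multi} in Appendix \ref{app:lower} gives an instance with $\PP(\err(\check\theta)\ge c\Gamma_{n,m})\ge3/4$.
\end{proof}

\begin{corollary}
The inequalities \eqref{eq:main} hold, with the supremum taken over all instances and all exact empirical minimizers.
\end{corollary}
\begin{proof}
Let $K$ be large. The upper bound is trivial if $\Gamma_{n,m}>t/K$, and follows from \eqref{eq:upper} otherwise. The lower bound follows from part 2 of Theorem \ref{thm:lower} if $\Gamma_{n,m}\le Kt/2$, and from part 1 with $u=1$ otherwise. To apply part 1, note that in each family of instances used in its proof the empirical minimum is attained on a fixed finite set. Choosing the first minimizer in that set is a rule.
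\end{proof}

\subsection{Comparison with the Entropy Integral Bound}\label{sec:compare}
Let $e_0=D$ and $e_k=\min\big\{D,\,2\inf\{\epsilon:\mathcal N(\epsilon)\le2^{2^{k-1}}\}\big\}$ for $k\ge1$. Adding a minimal $e_k$-cover at each step gives an admissible sequence with $d(\theta,T_k)\le e_k$ for all $\theta$.

\begin{lemma}
If $\omega(x,y,s)\le L(x,y)s$ then $\Gamma_{n,m}\le KC_{n,m}$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and let $I=\sum_{k:e_k>2\eta}2^{k/2}e_k$. This vanishes if $\eta\ge D/2$. Otherwise
\begin{align*}
I\le4\int_{\eta/2}^{D/2}\sum_{k:e_k>2\epsilon}2^{k/2}\,d\epsilon\le K\int_{\eta/2}^{D/2}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon,
\end{align*}
because $e_k>2\epsilon$ implies $\log_2\mathcal N(\epsilon)\ge2^{k-1}$. Use $\sum_kq_k\le1$ on the levels with $e_k\le2\eta$, and the Cauchy--Schwarz inequality on the others. This gives
\begin{align*}
\Gamma_{n,m}\le4\eta\|L\|_1+\big(\|E_{P_Y}L\|_2+m^{-1/2}\|L\|_2\big)n^{-1/2}I.
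\end{align*}
Each of $\|L\|_1$, $\|E_{P_Y}L\|_2$ and $m^{-1/2}\|L\|_2$ is at most the prefactor in \eqref{eq:Cnm}.
\end{proof}

The gain can be unbounded even for $L=1$. Let $\Theta\subset\ell^2$ consist of $0$ and orthogonal vectors of lengths $(\log(j+1))^{-1/2}$, $j\ge1$. Then $\log\mathcal N(\epsilon)\asymp\epsilon^{-2}$ for small $\epsilon$, so $C_{n,m}\asymp n^{-1/2}\log n$. Taking $T_0=\{0\}$ and $T_k$ to be the first $2^{2^k}$ points gives $\Gamma_{n,m}\asymp n^{-1/2}$.

For heavy tails the difference is larger. Let $\Theta$ be the unit ball of a norm on $\mathbb R^\kappa$. Then $e_k\le6\cdot2^{-2^{k-1}/\kappa}$, and hence
\begin{align}\label{eq:ball}
\sum_k2^{k(1-1/p)}e_k^a\le C_{p,a}\,\kappa^{1-1/p},\qquad p\in(1,2],\ a\in(0,1].
\end{align}
Suppose that $\omega=L(y)s$ with $P_Y(L>t)=t^{-p}$ for $t\ge1$, where $1<p<2$. Then $C_{n,m}=\infty$ for every $m$. In contrast, for $n\ge\kappa$ and with constants depending only on $p$,
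\begin{align}\label{eq:pareto}
\Gamma_{n,m}\asymp\Big(\frac\kappa n\Big)^{1/2}+\Big(\frac\kappa{nm}\Big)^{1-1/p}.
\end{align}
For the upper bound, splitting $L$ at the level $(\E q^2)^{-1/p}$ gives $\E[Lq]\le C_p(\E q^2)^{1-1/p}$ for $0\le q\le1$, and \eqref{eq:ball} applies. For the lower bound, take a $1/3$-separated set $T$ with at least $3^\kappa$ points, and the largest $k$ with $2^k\le\kappa$. Some $\theta\in T$ has $d(\theta,T_k)\ge1/6$. Take $q_k=(2^k/n)^{1/2}$ for the first term, and the indicator of the upper tail of $L$ of probability $2^k/(nm)$ for the second.

By \eqref{eq:pareto} and Theorems \ref{thm:main} and \ref{thm:lower}, the worst-case expected error in this example is of order $\sqrt{\kappa/n}$ if and only if $m\gtrsim(n/\kappa)^{(2-p)/(2p-2)}$. Table \ref{tab} summarizes the comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
&Theorems \ref{thm:main} and \ref{thm:lower}&\cite[Theorem 4.5]{B25}\\
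\hline
Difference and MGF bounds&not needed&required\\
Regularity in $\theta$&any integrable modulus&Lipschitz, $L\in L^2$\\
Effect of $m$ on the complexity term&can change the rate&changes the prefactor\\
Matching lower bound&for all $\Theta,\omega,n,m,t$&none\\
Explicit constant in the complexity term&no&yes\\
\hline
\end{tabular}
\caption{Comparison of the two concentration inequalities.}\label{tab}
\end{table}

\section{Application to Denoising Score Matching}\label{sec:DSM}
Let $X\sim P_X$ on $\mathbb R^{d_0}$ and $Y\sim N(0,I)$. For finitely many timesteps $\ell$, fix weights $\gamma_\ell\ge0$ and coefficients $\alpha_\ell\ge0$, $\varsigma_\ell>0$. Let $s_\ell$ be the score of the noised variable $\alpha_\ell X+\varsigma_\ell Y$. For a measurable score model $s^\theta_\ell$, the DSM objective and the score matching error are
\begin{align*}
g_\theta(x,y)&=\sum_\ell\gamma_\ell\big\|s^\theta_\ell(\alpha_\ell x+\varsigma_\ell y)+y/\varsigma_\ell\big\|^2,\\
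R(\theta)&=\sum_\ell\gamma_\ell\,\E\big\|(s^\theta_\ell-s_\ell)(\alpha_\ell X+\varsigma_\ell Y)\big\|^2.
\end{align*}

\begin{theorem}
Let $\Theta$ be the unit ball of a norm on $\mathbb R^\kappa$ and let $p\in(1,2]$. Suppose that for some $A,b,b'\ge0$:
\begin{enumerate}
\item $\|s^\theta_\ell(z)\|\le A(1+\|z\|)^b$ and $\|s^\theta_\ell(z)-s^{\theta'}_\ell(z)\|\le A(1+\|z\|)^{b'}d(\theta,\theta')$ for all $\ell,z,\theta,\theta'$.
\item $\E\|X\|^\zeta<\infty$ for some $\zeta>2bp$.
\end{enumerate}
Then there is a constant $C$, independent of $n$, $m$, $\kappa$ and $\delta\in(0,1)$, such that each of the following holds with probability at least $1-\delta$:
\begin{align}
R(\hat\theta)&\le\inf_\theta R(\theta)+\eopt+C\,\frac{\kappa^{1-1/p}+\delta^{-1/p}}{n^{1-1/p}},\\
R(\tilde\theta)&\le\inf_\theta R(\theta)+\eopt+C\Big(\frac{\kappa+\log(1/\delta)}n\Big)^{1-1/p}.
\end{align}
Here $\hat\theta$ satisfies \eqref{eq:erm}, and $\tilde\theta$ is the trimmed minimizer for $u=\log(1/\delta)$ and the modulus given in the proof.
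\end{theorem}
\begin{remark}
For score models of linear growth, any moment of order greater than four gives the rate $n^{-1/2}$, which \cite[Theorem 5.1]{B25} obtains for compactly supported data. No continuity in $z$ is needed, and the moment condition does not involve $b'$.
\end{remark}
\begin{proof}
Vincent's identity \cite{Vin} gives $R(\theta)-\inf R=\err(\theta)$. Choose $a\in(0,1]$ with $p(2b+ab')\le\zeta$. Interpolating between the two bounds on the model gives
\begin{align*}
\|s^\theta_\ell(z)-s^{\theta'}_\ell(z)\|\le2A(1+\|z\|)^{b+ab'}d(\theta,\theta')^a.
\end{align*}
Factoring the difference of squares shows that $g_\theta$ obeys $\omega(s)=Ms^a$, where
\begin{align*}
M(x,y)=C(1+\|x\|)^{2b+ab'}(1+\|y\|)^{2b+b'+1}\in L^p(P_X\times P_Y).
\end{align*}
Part 4 of Lemma \ref{lem:basic} and \eqref{eq:ball} give $\Gamma_{n,m}\le C(\kappa/n)^{1-1/p}$ and $\Delta_{n,m}(u)\le C(u/n)^{1-1/p}$. Since $p\le2$, we also have $\E|S_{n,m}|^p\le n^{1-p}\E[\omega(D)^p]$. The claims follow from Markov's inequality and Theorems \ref{thm:main} and \ref{thm:trim}.
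\end{proof}

\section{Conclusion}
For a given modulus, the worst-case error of empirical minimization with sample reuse has the tail of $\Gamma_{n,m}+|S_{n,m}|$, up to universal constants. The best error any rule can guarantee with failure probability of order $e^{-u}$ is of order $\Gamma_{n,m}+\Delta_{n,m}(u)$. These are worst-case statements. Objectives with further structure, such as curvature or smoothness in the data, can have smaller errors.

\appendix
\section{Proof of the Chaining Bound}\label{app:chain}
We prove the bound $\E W\le K\Phi_N(\omega)$ used in Theorem \ref{thm:tool}. Write $J(s)=J_N(\omega,s)$, $V=V_N(\omega,1)$ and
\begin{align*}
\varphi(s,v)=N\,E_P\min\{\omega(s)^2/v^2,1\},\qquad v>0.
\end{align*}
The function $\varphi$ is continuous, nondecreasing in $s$ and nonincreasing in $v$.

\begin{lemma}\label{lem:thr}
Let $r=(r_k)$ be nonincreasing and let $\tau_k=\inf\{v>0:\varphi(r_k,v)\le2^k\}$. Then $\sum_k2^k\tau_k\le40NJ(r)$.
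\end{lemma}
\begin{proof}
The $\tau_k$ are nonincreasing and vanish once $2^k\ge N$. Let $\mathcal D=\{k:\tau_k>0,\ \tau_{k+1}\le\frac23\tau_k\}$. For $k\notin\mathcal D$ we have $2^k\tau_k\le\frac34\,2^{k+1}\tau_{k+1}$. Hence $\sum_k2^k\tau_k\le4\sum_{k\in\mathcal D}2^k\tau_k$.

From here on all indices range over $\mathcal D$. Let $p_k=\min\{\omega(r_k)/\tau_k,1\}$, so that $NE_P[p_k^2]=2^k$. Define recursively $q_k=\min\{p_k,1-\sum_{l<k}q_l\}$. Extended by zero, this sequence is feasible for $J(r)$. We claim that pointwise
\begin{align}\label{eq:ptw}
\sum_k\tau_kp_k^2\le10\sum_k\tau_kq_k^2\le10\sum_k\omega(r_k)q_k.
\end{align}
The second inequality holds because $\tau_kq_k\le\omega(r_k)$. The first is clear if $q_k=p_k$ for all $k$. Otherwise let $l$ be the first index with $q_l<p_l$. Then $\sum_{k\le l}q_k=1$, and the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_{k\le l}\tau_kq_k^2\ge\Big(\sum_{k\le l}\tau_k^{-1}\Big)^{-1}\ge\tau_l/3.
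\end{align*}
Since $\sum_{k\ge l}\tau_kp_k^2\le3\tau_l$, this proves \eqref{eq:ptw}. Taking expectations completes the proof.
\end{proof}

If $V=0$ then $W=0$ almost surely, so assume $v_*\coloneqq NV>0$. We claim that $\varphi(D,v_*)\le1$. If not, $q=\min\{\omega(D)/v_*,1\}/\sqrt{\varphi(D,v_*)}$ would be feasible for $V$ and would give $V\ge V\sqrt{\varphi(D,v_*)}>V$. In particular $1_{\omega(D)>v_*}$ is feasible, so
\begin{align}\label{eq:top}
E_P[\omega(D)1_{\omega(D)>v_*}]\le V.
\end{align}

By monotone convergence it suffices to take the supremum in $W$ over a finite set $T$. Fix an admissible sequence. For $\theta\in T$, let $\pi_k$ be a nearest point of $T_k$, let $r_k=d(\theta,T_k)$, and define $\tau_k\le v_*$ as in Lemma \ref{lem:thr}. Let $v_k$ be the smallest element of $\{2^{-j}v_*:0\le j\le2k\}$ that is at least $\tau_k$. Then $v_k\le2\tau_k+4^{-k}v_*$, so
\begin{align}\label{eq:sumv}
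\sum_k2^kv_k\le80NJ(r)+2NV.
\end{align}
Set $s_0=D$ and $s_k=\max\{s\le s_{k-1}:\varphi(s,v_k)\le2^k\}$. By induction $s_k\ge r_k$.

Let $I_k(z)$ be the indicator that $\omega(z,s_l)\le v_l$ for all $l\le k$. We stop the chain $\pi_0,\pi_1,\dots$ at the first $k$ with $I_k=0$. If this $k$ is positive, the remainder is at most $\omega(s_k)\le v_{k-1}$. If there is no such $k$, the remainder vanishes because $v_k\to0$. Therefore
\begin{align}\label{eq:chain}
\Big|f_\theta-f_{\pi_0}-\sum_{k\ge0}I_k(f_{\pi_{k+1}}-f_{\pi_k})\Big|\le\omega(D)1_{\omega(D)>v_*}+\sum_{k\ge1}v_{k-1}1_{\omega(s_k)>v_k}.
\end{align}
Define
\begin{align*}
\Xi_k(\theta)=\frac1{2v_k}\Big|\sum_i\sigma_i\big(I_k(f_{\pi_{k+1}}-f_{\pi_k})\big)(Z_i)\Big|+\sum_i1_{\omega(Z_i,s_k)>v_k}.
\end{align*}
With $p=\min\{\omega(s_k)/v_k,1\}$ we have $I_k|f_{\pi_{k+1}}-f_{\pi_k}|\le2v_kp$. Each sample contributes to at most one of the two sums. Using $\cosh p\le1+p^2$ and $\exp(1_{\omega(s_k)>v_k})\le1+2p^2$, we obtain
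\begin{align*}
\E e^{\Xi_k(\theta)}\le2e^{2\varphi(s_k,v_k)}\le2e^{2\cdot2^k}.
\end{align*}
The variable $\Xi_k(\theta)$ depends on $\theta$ only through $(v_0,\dots,v_k,\pi_k,\pi_{k+1})$. This list takes at most $2^{3\cdot2^k}\prod_{l\le k}(2l+1)\le2^{5\cdot2^k}$ values. A union bound gives $\PP(\max_\theta\Xi_k(\theta)>(6+t)2^k)\le2e^{-t2^k}$. Hence $\Xi\coloneqq\sup_k\max_\theta2^{-k}\Xi_k(\theta)$ satisfies $\E\Xi\le K$.

By \eqref{eq:chain},
\begin{align*}
\Big|\sum_i\sigma_i(f_\theta-f_{\pi_0})(Z_i)\Big|\le\sum_i\omega(Z_i,D)1_{\omega(Z_i,D)>v_*}+4\,\Xi\sum_k2^kv_k.
\end{align*}
The point $\pi_0$ does not depend on $\theta$. So \eqref{eq:top} and \eqref{eq:sumv} give $\E W\le K\big(V+\max_{\theta\in T}J((d(\theta,T_k))_k)\big)$. Optimizing over $(T_k)$ and using $V\le2\Phi_N(\omega)$ completes the proof.\qed

\section{The Multiscale Lower Bound}\label{app:lower}
We use two published results. Below, $B_d(\theta,r)$ denotes a closed ball.

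The first is the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{KKM}. Let $T$ be finite and let $F_\theta$, $\theta\in T$, be closed sets of probability measures on $T$. If every $\mu$ belongs to $F_\theta$ for some $\theta$ in its support, then $\bigcap_\theta F_\theta\ne\emptyset$.

The second is the case $\varepsilon=1/2$ of \cite[Theorem 1.1]{MN}.

\begin{theorem}[Mendel--Naor]\label{thm:MN}
There is a universal $K_2\ge1$ with the following property. For every finite metric space $(T,d)$ and probability measure $\mu$ on $T$, there are a subset $\Sigma\subset T$, an ultrametric $\rho$ on $\Sigma$ with $\rho\le d\le K_2\rho$, and a probability measure $\nu$ on $\Sigma$ such that
\begin{align*}
\nu(B_d(\theta,r))\le\mu(B_d(\theta,K_2r))^{1/2}\quad\text{for all }\theta\in T,\ r\ge0.
\end{align*}
\end{theorem}

\begin{lemma}\label{lem:multi}
There is a universal $K_1$ with the following property. If $\Gamma_{n,m}>K_1\Delta_{n,m}(1)$, then there is a finite family of instances with $c_\theta\equiv0$ such that every rule satisfies $\PP(\err(\check\theta)\ge c\Gamma_{n,m})\ge3/4$ on at least one of them.
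\end{lemma}
\begin{proof}
Let $\Phi\ge\Gamma_{n,m}/2$ be the larger of $\Phi_n(\bar\omega)$ and $\Phi_{nm}(\omega)$. Let $N\in\{n,nm\}$, $J$ and $V=V_N(\cdot,1)\le\Delta_{n,m}(1)$ be the corresponding sample size and functionals.

\emph{Step 1: A measure that is spread out around every point of its support.}
Choose a finite set $T$ for which the infimum in \eqref{eq:Phi} exceeds $\Phi/2$. We may assume that its points are at positive distances. For a probability measure $\mu$ on $T$ let
\begin{align*}
r_k^\mu(\theta)=\min\{r\ge0:\mu(B_d(\theta,r))\ge2^{-2^k}\}.
\end{align*}
Go through $T$ in order of increasing $r_k^\mu$, and keep $\theta$ if $B_d(\theta,r^\mu_k(\theta))$ is disjoint from the balls kept earlier. The resulting set $T_k'$ has at most $2^{2^k}$ points, and $d(\theta,T_k')\le2r_k^\mu(\theta)$ on $T$. For any $\theta_0\in T$, the sets $T_k=\{\theta_0\}\cup\bigcup_{l<k}T_l'$ are admissible. By Lemma \ref{lem:basic}, some $\theta\in T$ therefore has $V+3J(r^\mu(\theta))>\Phi/2$.

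Thus the sets $F_\theta=\{\mu:V+3J(r^\mu(\theta))\le\Phi/2\}$ have empty intersection. They are closed, since each $r_k^\mu(\theta)$ is lower semicontinuous in $\mu$, and hence so is $J(r^\mu(\theta))$ by Fatou's lemma. The KKM lemma gives a measure $\mu$ with $V+3J(r^\mu(\theta))>\Phi/2$ for every $\theta$ in its support.

\emph{Step 2: Passing to an ultrametric.}
Apply Theorem \ref{thm:MN} to the support of $\mu$, and discard the points of $\Sigma$ with zero $\nu$-mass. For $\theta\in\Sigma$ let
\begin{align*}
s_k(\theta)=\min\{s\ge0:\nu(B_\rho(\theta,s))\ge2^{-2^k}\}.
\end{align*}
This sequence is nonincreasing, bounded by $D$, and eventually zero. Since $B_\rho(\theta,s)\subset B_d(\theta,K_2s)$, we have $r^\mu_{k+1}(\theta)\le K_2^2s_k(\theta)$. Lemma \ref{lem:basic} gives $J(s(\theta))\ge c\Phi-KV$. It also shows that the levels $k<4$ contribute at most $KV$ to $J(s(\theta))$.

Consequently, if $K_1$ is large, there are feasible sequences $(q_k^\theta)_k$ and a universal $c_1>0$ such that $\sum_{k\ge4}\E[\omega(s_k(\theta))q_k^\theta]\ge c_1\Phi$ for all $\theta\in\Sigma$. For $k\ge4$ set
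\begin{align*}
a_k^\theta=\omega(s_k(\theta))-\omega(s_{k+1}(\theta))\ge0,\qquad Q_k^\theta=\sum_{l=4}^kq_l^\theta\le1.
\end{align*}
Summation by parts and Minkowski's inequality give
\begin{align}\label{eq:gain}
\sum_{k\ge4}\E[a_k^\theta Q_k^\theta]\ge c_1\Phi,\qquad N\,\E[(Q_k^\theta)^2]\le12\cdot2^k.
\end{align}
In particular $s_4>0$ on $\Sigma$.

Let $A_k(\theta)=\{\theta'\in\Sigma:\rho(\theta,\theta')<s_k(\theta)\}$. These sets decrease in $k$ and satisfy $\nu(A_k(\theta))<2^{-2^k}$. Every point of an ultrametric ball is a center, so
\begin{align}\label{eq:ultra}
\theta'\in A_k(\theta)\quad\Longrightarrow\quad s_l(\theta')=s_l(\theta)\ \text{ and }\ A_l(\theta')=A_l(\theta)\ \text{ for all }l\le k.
\end{align}
Call the pairs $(k,A_k(\theta))$ with $k\ge4$ and $s_k(\theta)>0$ the \emph{nodes} of $\theta$. There are finitely many nodes in total.

\emph{Step 3: The objective.}
For an array $\xi$ of signs indexed by the nodes and $\theta\in\Sigma$, let
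\begin{align*}
h_\theta(x,y,\xi)=-\sum_{k\ge4:\,s_k(\theta)>0}a_k^\theta(x,y)\,\xi_{k,A_k(\theta)}.
\end{align*}
Given $\theta\ne\theta'$ in $\Sigma$, let $k\ge4$ be the first index with $s_k(\theta)\le\rho(\theta,\theta')$. By \eqref{eq:ultra}, the same index is obtained from $\theta'$. The terms of $h_\theta$ and $h_{\theta'}$ with index at most $k-2$ agree. The terms with index $k-1$, if present, differ by at most $\omega(\rho(\theta,\theta'))$. The absolute values of the remaining terms of each sum telescope to at most $\omega(\rho(\theta,\theta'))$. So $|h_\theta-h_{\theta'}|\le3\omega(d(\theta,\theta'))$.

Extend to all of $\Theta$ by
\begin{align*}
G_\theta=\min_{\theta'\in\Sigma}\big\{h_{\theta'}+6\omega(d(\theta,\theta'))\big\}.
\end{align*}
Then $G_\theta$ obeys $6\omega$ and equals $h_\theta$ on $\Sigma$. Let $\pi(\theta)$ be the first nearest point of $\Sigma$ to $\theta$, in a fixed ordering. Since $d(\theta',\pi(\theta))\le2d(\theta,\theta')$ for $\theta'\in\Sigma$, we also have $G_\theta\ge h_{\pi(\theta)}$. Our objective is
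\begin{align*}
g_\theta=\tfrac1{12}\big(G_\theta(x,y,\xi)+G_\theta(x,y,\tilde\xi)\big),
\end{align*}
where $\xi$ is generated from the mark of $X$ and $\tilde\xi$ from the mark of $Y$. It obeys $\omega$, and its empirical minimum is attained on $\Sigma$.

\emph{Step 4: The instances.}
There is one instance for each $\vartheta\in\Sigma$. Given the unmarked samples, all signs are independent. They are uniform except at the nodes $(k,A_k(\vartheta))$, where $\xi$ has mean $b_k^\vartheta(x)/10$ and $\tilde\xi$ has mean $\tilde b_k^\vartheta(x,y)/10$. If $\Phi$ was chosen as $\Phi_n(\bar\omega)$, take $b_k^\vartheta=Q_k^\vartheta$ and $\tilde b_k^\vartheta=0$. Otherwise let $w(x)=mE_{P_Y}[Q_k^\vartheta(x,\cdot)^2]$ and take
\begin{align*}
b_k^\vartheta=1_{w>1},\qquad\tilde b_k^\vartheta=Q_k^\vartheta1_{w\le1}.
\end{align*}
This choice keeps a single reused data point from revealing too much about $\vartheta$.

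In both cases $b_k^\vartheta+\tilde b_k^\vartheta\ge Q_k^\vartheta$. So \eqref{eq:gain} gives $\E[g_\vartheta]\le-c_1\Phi/12$ in instance $\vartheta$. If $\pi(\theta)\notin A_4(\vartheta)$, then $\pi(\theta)$ shares no node with $\vartheta$, and so $\E[g_\theta]\ge0$. Therefore
\begin{align}\label{eq:fail}
\pi(\check\theta)\notin A_4(\vartheta)\quad\Longrightarrow\quad\err(\check\theta)\ge c_1\Phi/12.
\end{align}

Next define
\begin{align*}
M_k^\vartheta=\sum_i\Big(b_k^\vartheta(X_i)^2+\sum_j\tilde b_k^\vartheta(X_i,Y_{i,j})^2\Big).
\end{align*}
By \eqref{eq:gain}, $\E M_k^\vartheta\le12\cdot2^k$. The $n$ summands are independent, and each has second moment at most twice its mean. In the first case this holds because the summands lie in $[0,1]$. In the second case a summand equals $1$ where $w>1$. Elsewhere it has conditional mean $w$ and conditional second moment at most $w+w^2\le2w$. Chebyshev's inequality gives $\PP(M_k^\vartheta>17\cdot2^k)\le2^{-k}$. Hence the event
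\begin{align*}
\Omega_\vartheta=\{M_k^\vartheta\le17\cdot2^k\text{ for all }k\ge4\},
\end{align*}
which depends only on the unmarked samples, has probability at least $7/8$.

\emph{Step 5: No rule finds $A_4(\vartheta)$.}
The input of the rule is a function of the unmarked samples and the signs, and this function does not depend on $\vartheta$. Let $\PP_0$ be the law under which all signs are uniform. Let $\Lambda_\vartheta$ be the likelihood ratio of the signs in instance $\vartheta$ with respect to $\PP_0$.

Suppose that $\vartheta'\in A_4(\vartheta)$, and let $k$ be the last index with $\vartheta'\in A_k(\vartheta)$. The two instances share biased nodes only at levels $4,\dots,k$. A sign with means $\beta$ and $\beta'$ in the two instances contributes the factor $1+\beta\beta'\le e^{(\beta^2+\beta'^2)/2}$ to the conditional expectation of $\Lambda_\vartheta\Lambda_{\vartheta'}$. Thus
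\begin{align}\label{eq:chi}
\E_0\big[\Lambda_\vartheta\Lambda_{\vartheta'}1_{\Omega_\vartheta\cap\Omega_{\vartheta'}}\big]\le\exp\Big(\frac1{100}\sum_{l\le k}17\cdot2^l\Big)\le e^{0.34\cdot2^k}\le2^{2^{k-1}}.
\end{align}
The sets $A_4(\vartheta)$ partition $\Sigma$. For each cell $A$ let $\Lambda_A=\int_A\Lambda_\vartheta1_{\Omega_\vartheta}\,\nu(d\vartheta)$. Using \eqref{eq:chi} and $\nu(A_k(\vartheta))<2^{-2^k}$, we find
\begin{align*}
\int\PP_\vartheta\big(\pi(\check\theta)\in A_4(\vartheta)\big)\,\nu(d\vartheta)
&\le\frac18+\E_0\Big[\max_A\Lambda_A\Big]\le\frac18+\Big(\sum_A\E_0[\Lambda_A^2]\Big)^{1/2}\\
&\le\frac18+\Big(\sum_{k\ge4}2^{-2^{k-1}}\Big)^{1/2}\le\frac14.
\end{align*}
So for some $\vartheta$ the event on the left of \eqref{eq:fail} has probability at least $3/4$.
\end{proof}

\end{document}
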